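# The Price of Choosing a Norm for Weighted Ambiguity Sets with Gaussian Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted norm balls make robust MDPs less conservative. We ask how much the choice of norm matters once the weights are optimal, and we answer the question for Gaussian posteriors over transition probabilities. The benchmark is the smallest loss in one robust Bellman update among all convex sets that have posterior probability at least $1-\delta$ and are symmetric in each coordinate about the posterior mean. Weighted $L_1$ balls match this benchmark. We show that weighted $L_2$ balls, computed by a convex program, are within a factor of $2$ of it when $\delta\le0.05$, and within $\sqrt{\pi/2}+o(1)$ as $\delta\to0$. Both bounds are uniform in the number of states $S$, the covariance and the value function. The constant $\sqrt{\pi/2}$ is sharp for $L_2$ balls, and approximating the benchmark within a smaller constant is NP-hard when $\delta$ may be exponentially small. For $L_q$ balls with $q>2$, the worst-case factor is unbounded, and we determine it up to universal constants. The $L_2$ guarantee extends, up to a factor $1+o(1)$, to Dirichlet posteriors whose parameters are integers much larger than $\log^2(S/\delta)$.

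## 1 Introduction

A policy for a Markov decision process (MDP) is often computed from transition probabilities that were estimated from a small dataset. Robust MDPs (RMDPs) protect against the estimation error by maximizing the worst return over an *ambiguity set* of models [3, 4]. When the set contains the true model with high probability, the robust return is a high-confidence lower bound on the true return.

The quality of this bound depends on the shape of the set. Russel, Behzadian and Petrik [1] use weighted $L_1$ and $L_\infty$ balls, with weights derived from the value function. They optimize the weights under a normalization that stands in for the confidence constraint, and fit the radius afterwards. The follow-up paper [2] reports knowing no tractable method that enforces the constraint while optimizing the weights. Neither paper bounds the distance to the best weighted set. This suggests a question: *if the weights are chosen perfectly, how much can be lost by committing to a particular norm?*

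We answer it for Gaussian posteriors. The *price* of a norm is the worst-case ratio between its loss in one Bellman update and that of the best credible set that is convex and symmetric in each coordinate. With $S\ge4$ states and failure probability $\delta\le1/2$, the prices are as follows.

| Norm | Price |
|---|---|
| $L_1$ | $1$ |
| $L_q$, $1<q\le2$ | below $2$ if $\delta\le0.05$; at most $\sqrt{\pi/2}+o(1)$ as $\delta\to0$, sharp for $q=2$ |
| $L_q$, $2<q\le\infty$ | of order $\sqrt{\min\{q,\log S\}}+\min\{\log\frac1\delta,S\}^{1/2-1/q}$ |

The first row is elementary and only identifies the benchmark. Our main contribution is the second row. The $L_2$ weights come from a convex program that enforces the confidence constraint and keeps the non-negativity constraints on the probabilities. The program can be used inside value iteration, so no prior estimate of the value function is needed. Its asymptotic factor is optimal among algorithms whose running time is polynomial in $\log(1/\delta)$ and the rest of the input, unless P = NP. Our secondary contributions are the third row and a finite-sample extension to Dirichlet posteriors with large parameters.

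The constant $\sqrt{\pi/2}$ is that of the little Grothendieck inequality [9] and Nesterov's theorem [10]. Our key inequality reduces to theirs when $\delta\to0$ with the covariance fixed. We need a bound that is uniform in the dimension, because in an RMDP $\log(1/\delta)$ is usually far smaller than $S$. Our hardness result is a reduction from that of Briët, Regev and Saket [11].

The benchmark covers all the Bayesian weighted sets of [1, 2], but not every method. Giving up coordinate symmetry or the credible-region requirement can give tighter guarantees [5, 6, 7], and uncertainty sets can also be learned from the decisions that they produce [8].

## 2 Framework

The MDP has $S\ge2$ states, $A$ actions, rewards $r_{s,a}$ and a discount factor $\gamma<1$. We mostly consider one state and action and omit the subscripts. The true transition vector $p^\star$ has posterior mean $\bar p$ in the simplex $\Delta$. Except in Section 4.1, the posterior error is Gaussian:
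$$\xi=p^\star-\bar p=Ug,\qquad g\sim\mathcal N(0,I_k),\qquad \mathbf 1^\top U=0 .$$
The rows of $U$ are $u_1,\dots,u_S$. This is the usual large-sample model of a posterior [7].

A nonempty closed convex set $K\subseteq\mathbb R^S$ is *unconditional* if it is invariant under changing the sign of any coordinate. Examples are the *weighted $L_q$ balls* $\{x:\|(w_ix_i)_i\|_q\le\psi\}$ with $w\ge0$ and $\psi\ge0$. The set is *credible* if $\mathbb P[\xi\in K]\ge1-\delta$, where $0<\delta\le1/2$. Taking $\delta=\delta_0/(SA)$ gives confidence $1-\delta_0$ for the whole MDP.

The ambiguity set defined by $K$ is $(\bar p+K)\cap\Delta$. Its *loss* for a value function $z$ is
$$\ell(K,z)=\bar p^\top z-\min\{p^\top z: p\in(\bar p+K)\cap\Delta\}.$$
The robust value function is the fixed point of
$$v(s)=\max_a\; r_{s,a}+\gamma\big(\bar p_{s,a}^\top v-\ell(K_{s,a},v)\big).$$

**Research Objective.** Let $\ell_\star(z)$ be the infimum of $\ell(K,z)$ over credible unconditional sets. Let $\ell_q(z)$ be the infimum over credible weighted $L_q$ balls. We want to determine $\mathrm{Price}_q(S,\delta)$, the least number such that $\ell_q(z)\le \mathrm{Price}_q(S,\delta)\,\ell_\star(z)$ for all $\bar p$, $U$ and $z$.

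**Gaussian Tools.** We write $\operatorname{quant}[X]$ for the $(1-\delta)$-quantile of $X$, and set
$$\beta=\log(1/\delta),\qquad \zeta=\zeta(\delta)=\Phi^{-1}(1-\delta/2).$$
The letter $C$ denotes a positive universal constant that may change between occurrences. We have $\zeta\le\sqrt{2\beta}\le C\zeta$, and $\zeta/\sqrt{2\beta}=1-O(\beta^{-1}\log\beta)$ as $\delta\to0$.

For a seminorm $N$ on $\mathbb R^k$, let $\operatorname{Lip}(N)=\max_{\|y\|_2=1}N(y)$. Gaussian concentration [14] gives
$$\operatorname{quant}[N(g)]\le\mathbb EN(g)+\sqrt{2\beta}\operatorname{Lip}(N).\tag{1}$$
Now suppose that $\operatorname{quant}[N(g)]\le1$. The S-inequality of Latała and Oleszkiewicz [13], which holds for every $\delta\in(0,1)$, is the first inequality in
$$\mathbb P[N(g)>t]\le\mathbb P[|g_1|>\zeta t]\le e^{-\zeta^2t^2/2}\qquad(t\ge1).\tag{2}$$
Under the same assumption,
$$\operatorname{Lip}(N)\le1/\zeta,\qquad \mathbb EN(g)\le1+\mathbb E|g_1|/\zeta\le2.2.\tag{3}$$
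The first bound holds because $N$ dominates the absolute value of a linear form of length $\operatorname{Lip}(N)$. The second follows by integrating (2).

## 3 Value-Function Driven Ellipsoids

In this section, we express the loss through support functions and derive the convex program for the weights. Let $h_K(b)=\sup_{x\in K}b^\top x$, and let
$$\varphi(y)=\bar p^\top y-\min_iy_i\ge0,$$
which is the support function of $\bar p-\Delta$.

For unconditional $K$, the loss is the support function of $K\cap(\bar p-\Delta)$ at $z$. It therefore equals the closure of the infimal convolution of $h_K$ and $\varphi$ [15, Corollary 16.4.1]. This convolution is convex and lies between $0$ and $\varphi$, so it is continuous. Hence
$$\ell(K,z)=\inf_{b\in\mathbb R^S}\;h_K(b)+\varphi(z-b).\tag{4}$$
Restricting (4) to $b=z-\lambda\mathbf 1$ gives Theorem 3.1 of [1].

Define
$$N_b(y)=\sum_i|b_i\,u_i^\top y|,\qquad Q(b)=\operatorname{quant}[N_b(g)].$$
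Every credible unconditional set has $h_K(b)=\sup_{x\in K}\sum_i|b_ix_i|\ge Q(b)$. Equality holds for the $L_1$ ball with weights $|b_i|$ and radius $Q(b)$. This identifies the benchmark.

**Lemma 3.1.** *We have $\ell_\star(z)=\ell_1(z)=\inf_b\,Q(b)+\varphi(z-b)$.*

To handle other exponents, fix $b\neq0$ and a probability vector $c$ that is positive on the support of $b$. Summing over that support, let
$$M_{c,q}(x)=\Big(\sum_i c_i\,|b_ix_i/c_i|^q\Big)^{1/q},$$
with a maximum when $q=\infty$. This expression is non-decreasing in $q$ and equals $\sum_i|b_ix_i|$ at $q=1$. The weighted $L_q$ ball $\{M_{c,q}\le\psi\}$ therefore has support function at most $\psi$ at $b$. By (4) and Lemma 3.1, for any $\kappa\ge1$,
$$\inf_c\operatorname{quant}[M_{c,q}(\xi)]\le\kappa\,Q(b)\ \text{ for all }b\ne0\quad\Longrightarrow\quad \ell_q\le\kappa\,\ell_\star .\tag{5}$$

### 3.1 Optimizing Ellipsoid Weights

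We size an ellipsoid by a Chernoff bound, in the manner of the Bernstein approximation of chance constraints [12]. For a positive vector $d$ of squared weights, let $B_d=U^\top\operatorname{diag}(d)U$ and
$$R(d)=\inf_{\tau>\lambda_{\max}(B_d)}\ \tau\big(2\beta-\log\det(I-B_d/\tau)\big).$$
Markov's inequality gives $\mathbb P[\sum_id_i\xi_i^2>t]\le e^{-t/(2\tau)}\det(I-B_d/\tau)^{-1/2}$. Thus the ellipsoid
$$E_d=\Big\{x:\sum_id_ix_i^2\le R(d)\Big\}$$
is credible. Its support function is $(R(d)\sum_ib_i^2/d_i)^{1/2}$. By (4) and the arithmetic-geometric mean inequality, $\ell(E_d,z)$ is at most the objective of
$$\hat\ell(z)=\inf_{b,\ d>0}\ \frac12R(d)+\frac12\sum_i\frac{b_i^2}{d_i}+\varphi(z-b).\tag{6}$$

Let $H(b)$ be the infimum over $d$ of the first two terms. Let $\mathcal C$ be the compact convex set of matrices $\Gamma\succ0$ that satisfy
$$\mathrm{KL}\big(\mathcal N(0,\Gamma)\,\|\,\mathcal N(0,I)\big)=\tfrac12(\operatorname{tr}\Gamma-\log\det\Gamma-k)\le\beta .$$

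**Lemma 3.2.** *We have $R(d)=\max_{\Gamma\in\mathcal C}\operatorname{tr}(B_d\Gamma)$, so (6) is a convex program. Moreover,*
$$H(b)=\sqrt{\pi/2}\ \max_{\Gamma\in\mathcal C}\ \mathbb EN_b(\Gamma^{1/2}g).$$

*Proof.* The matrix $\Gamma=I$ is strictly feasible, so Lagrangian duality applies. For a multiplier $\tau>\lambda_{\max}(B_d)$, the Lagrangian
$$\operatorname{tr}(B_d\Gamma)-\tau(\operatorname{tr}\Gamma-\log\det\Gamma-k-2\beta)$$
is maximized at $\Gamma=(I-B_d/\tau)^{-1}$. Its value there is the expression in the definition of $R$. For other multipliers it is unbounded, unless $B_d=0$, in which case both sides of the first claim vanish.

Sion's minimax theorem lets us exchange the infimum over $d$ with the maximum over $\Gamma$. Minimizing over each $d_i$ gives $H(b)=\max_{\Gamma\in\mathcal C}\sum_i|b_i|(u_i^\top\Gamma u_i)^{1/2}$. Finally, $\mathbb E|g_1|=\sqrt{2/\pi}$. ∎

Our approximation factor is $\kappa(\delta)=\sqrt{\pi/2}\;\theta(\delta)$, where
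$$\theta(\delta)=\min\left\{1+\frac{\log(3/\delta)}{2\zeta^2},\ \ \inf_{T\ge2}\frac{\sqrt{2\beta T/(T-1)}+2\sqrt{2T}}{\zeta}\right\}\ge1.\tag{7}$$

**Theorem 3.3 (Weighted $L_2$ ambiguity sets).** *For every Gaussian posterior, every $z$ and every $\delta\le1/2$,*
$$\ell_\star(z)\le\ell_2(z)\le\hat\ell(z)\le\kappa(\delta)\,\ell_\star(z).$$
*Also, $\mathrm{Price}_q(S,\delta)\le\kappa(\delta)$ for $1\le q\le2$. The factor satisfies $\kappa(\delta)<3.8$ always, $\kappa(\delta)<2$ for $\delta\le0.05$, and*
$$\kappa(\delta)=\sqrt{\pi/2}+O(\beta^{-1/3})\qquad\text{as }\delta\to0 .$$

*Proof.* Theorem 4.2 below shows that $\mathbb EN_b(\Gamma^{1/2}g)\le\theta(\delta)Q(b)$ for all $\Gamma\in\mathcal C$. With Lemma 3.2, this gives
$$H(b)\le\kappa(\delta)\,Q(b).\tag{8}$$
The chain of inequalities follows from (6), Lemma 3.1 and $\varphi\ge0$.

For $q\le2$ and given $d$, put $m=\sum_ib_i^2/d_i$ and $c_i=b_i^2/(md_i)$. Then $M_{c,q}(x)^2\le M_{c,2}(x)^2\le m\sum_id_ix_i^2$. Hence $\operatorname{quant}[M_{c,q}(\xi)]\le(m+R(d))/2$, and (5) and (8) give the bound on the price.

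The $\chi^2_1$ density is log-convex, and therefore so is its tail function. It follows that $\log(3/\delta)/\zeta^2$ decreases as $\zeta$ increases. The first entry of (7) gives $\kappa<3.73$ at $\delta=1/2$ and $\kappa<1.93$ at $\delta=0.05$, and hence also for smaller $\delta$. For the asymptotic bound, take $T=1+\beta^{1/3}$ in the second entry. ∎

**Running Time.** Program (6) can be restricted to an explicit box. Given $y=z-b$, let $\lambda$ be the projection of $\min_iy_i$ onto $[\min z,\max z]$. Replacing $y_i$ by $\max\{\lambda,\min\{y_i,z_i\}\}$ increases neither $|b_i|$ nor $\varphi(y)$. We may thus assume $|b_i|\le\max z-\min z$. Clipping $d$ to $[\varepsilon,1/\varepsilon]^S$ adds at most $\varepsilon(R(\mathbf 1)+\|b\|_2^2)/2$ to the objective.

On this box the objective has a Lipschitz constant of polynomial bit length, and evaluating $R$ is a one-dimensional convex minimization. The ellipsoid method [16] therefore solves (6) to additive error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

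The weights depend on the value function, which in turn depends on the weights. We can compute both by iterating
$$(\hat{\mathcal T}v)(s)=\max_a\ r_{s,a}+\gamma\big(\bar p_{s,a}^\top v-\hat\ell_{s,a}(v)\big).$$

**Corollary 3.4.** *Suppose that every state and action has a Gaussian posterior. Then $\hat{\mathcal T}$ is a $\gamma$-contraction in the maximum norm, and its fixed point $\hat v$ has the following properties.*

1. *The credible ellipsoids obtained by solving (6) at $z=\hat v$ to accuracy $\varepsilon$ define an RMDP whose value function is at least $\hat v-\gamma\varepsilon/(1-\gamma)$.*
2. *For any credible unconditional sets $K_{s,a}$, the RMDP defined by the sets $\kappa(\delta)K_{s,a}$ has value function at most $\hat v$.*

*Proof.* We have
$$\bar p^\top v-\hat\ell(v)=\sup_b\,\{\bar p^\top b-H(b)+\min_i(v_i-b_i)\}.$$
This is monotone in $v$ and commutes with adding constants, which gives the contraction. The Bellman operator of the RMDP in part 1 maps $\hat v$ to a vector that is at least $\hat v-\gamma\varepsilon$, and iterating it proves part 1. For part 2, (8) gives $H\le h_{\kappa K}$, so $\hat\ell(v)\le\ell(\kappa K,v)$ by (4). The two Bellman operators are therefore ordered, and so are their fixed points. ∎

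Part 2 can be read in terms of data. Suppose that the posterior mean is fixed and the covariance is proportional to $1/n$. Then ellipsoids built from $\kappa^2n$ samples match every unconditional design built from $n$ samples. The factor $\kappa^2$ tends to $\pi/2$ as $\delta\to0$.

## 4 Size of the Ellipsoids

In this section, we prove the inequality behind (8) and then extend the guarantee to Dirichlet posteriors. Throughout, $N(y)=\sum_i|v_i^\top y|$ for some vectors $v_i\in\mathbb R^k$, and
$$\Psi(y,\Gamma)=\mathbb EN(y+\Gamma^{1/2}g).$$

We want to bound $\Psi(0,\Gamma)$ by a quantile of $N(g)$ through a change of measure. The obstacle is that the log-likelihood ratio does not concentrate when $\Gamma$ has a few large eigenvalues. The next lemma exchanges those eigenvalues for a deterministic shift. Rounding a Gaussian vector by normalizing it, as in [18], changes its covariance, so we use a parabolic maximum principle instead.

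**Lemma 4.1 (Exchanging variance for a shift).** *Let $\Gamma\succ0$ and $T>0$. Let $\Gamma_T$ be obtained from $\Gamma$ by lowering every eigenvalue above $T$ to $T$. Then there is a vector $y$ with*
$$\|y\|_2^2=\operatorname{tr}(\Gamma-\Gamma_T)\qquad\text{and}\qquad\Psi(y,\Gamma_T)\ge\Psi(0,\Gamma).$$

*Proof.* Discard the terms with $v_i=0$. For $a>0$, the function $f_a(x)=\mathbb E|x+ag_1|$ has derivative $2\Phi(x/a)-1$, which is odd and is concave on $[0,\infty)$. Hence $x^2f_a''(x)\le xf_a'(x)$. For any $G\succ0$, the function $\Psi(y,G)$ is a sum of terms $f_{a_i}(v_i^\top y)$. Its radial derivatives at radius $\rho>0$ therefore satisfy
$$\Psi_{\rho\rho}\le\Psi_\rho/\rho.\tag{9}$$

Let $P$ be the orthogonal projection onto a subspace $F$ of dimension $m\ge1$. We claim that, for $s,\tau\ge0$,
$$\max_{y\in F,\ \|y\|_2^2=s}\Psi(y,G+\tau P)\ \le\max_{y\in F,\ \|y\|_2^2=s+m\tau}\Psi(y,G).\tag{10}$$
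For $\omega$ in the unit sphere of $F$ and $0\le t\le\tau$, put $\rho=\sqrt{s+mt}$ and
$$V(\omega,t)=\Psi\big(\rho\,\omega,\ G+(\tau-t)P\big).$$
Write $\Delta_\omega$ for the Laplacian on the sphere, taken to be zero if $m=1$. For $t>0$, the heat equation in polar coordinates on $F$ gives
$$\partial_tV=\frac{m}{2\rho}\Psi_\rho-\frac12\Big(\Psi_{\rho\rho}+\frac{m-1}{\rho}\Psi_\rho+\frac{\Delta_\omega V}{\rho^2}\Big)\ \ge\ -\frac{\Delta_\omega V}{2\rho^2},$$
where the inequality is (9). At a maximizer of $V(\cdot,t)$ we have $\Delta_\omega V\le0$, so $\partial_tV\ge0$ there. The continuous function $t\mapsto\max_\omega V(\omega,t)$ thus has a non-negative lower right derivative on $(0,\tau)$. It is non-decreasing, which proves (10).

Let $\sigma_1\ge\dots\ge\sigma_J$ be the eigenvalues of $\Gamma$ above $T$, and set $\sigma_{J+1}=T$. Let $P_m$ project onto the span of the first $m$ eigenvectors. Then
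$$\Gamma_{\sigma_m}=\Gamma_{\sigma_{m+1}}+(\sigma_m-\sigma_{m+1})P_m.$$
Start from $y=0$ and apply (10) for $m=1,\dots,J$. The subspaces are nested, so each maximizer is feasible in the next step. The final vector has squared length $\sum_mm(\sigma_m-\sigma_{m+1})=\sum_{j\le J}(\sigma_j-T)$. ∎

**Theorem 4.2.** *For every $\Gamma\in\mathcal C$, we have $\mathbb EN(\Gamma^{1/2}g)\le\theta(\delta)\operatorname{quant}[N(g)]$.*

*Proof.* If the quantile is zero, then $N=0$. Otherwise, scale the quantile to $1$. We treat the two entries of (7) in turn.

*First entry.* Let $\lambda=2\zeta^2$. By (2),
$$\mathbb Ee^{\lambda N(g)}\le\mathbb Ee^{\lambda\max\{1,|g_1|/\zeta\}}\le e^\lambda+2e^{\lambda^2/(2\zeta^2)}=3e^\lambda .$$
The variational formula for relative entropy [14] gives $\lambda\Psi(0,\Gamma)\le\beta+\log(3e^\lambda)$, as required.

*Second entry.* Fix $T\ge2$, take $y$ from Lemma 4.1, and let $\nu=\mathcal N(y,\Gamma_T)$. Let $Z$ be the logarithm of the density of $\nu$ with respect to $\mathcal N(0,I)$. At the point $y+\Gamma_T^{1/2}g$,
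$$Z=\tfrac12\|y\|_2^2+y^\top\Gamma_T^{1/2}g+\tfrac12g^\top(\Gamma_T-I)g-\tfrac12\log\det\Gamma_T .$$
Now let $\sigma_j$ range over all eigenvalues of $\Gamma$. For $\sigma\ge T$, we have $\sigma-1-\log\sigma\ge(T-1)\log(\sigma/T)$. Therefore
$$\mathbb E_\nu Z=\frac12\sum_j(\sigma_j-1-\log\sigma_j)+\frac12\sum_{\sigma_j>T}\log\frac{\sigma_j}{T}\ \le\ \beta':=\frac{\beta T}{T-1}.$$
For $0<\sigma\le T$, we have $(\sigma-1)^2\le2T(\sigma-1-\log\sigma)$. Therefore
$$\operatorname{Var}_\nu Z=y^\top\Gamma_Ty+\tfrac12\operatorname{tr}\big[(\Gamma_T-I)^2\big]\le2T\,\mathbb E_\nu Z\le2T\beta' .$$
The Gaussian Poincaré inequality and (3) give $\operatorname{Var}_\nu N\le T/\zeta^2$.

Put $t=\mathbb E_\nu N-\sqrt{2T}/\zeta$. By Cantelli's inequality, each of the events $\{N\ge t\}$ and $\{Z\le\beta'+2\sqrt{T\beta'}\}$ has $\nu$-probability at least $2/3$. Changing measure on their intersection yields
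$$\mathbb P[N(g)\ge t]\ge\tfrac13\exp\big(-\beta'-2\sqrt{T\beta'}\big).$$
If $t>1$, then (2) and $\log3\le T$ give
$$\zeta^2t^2\le2\beta'+4\sqrt{T\beta'}+2T=\big(\sqrt{2\beta'}+\sqrt{2T}\big)^2 .$$
If $t\le1$, then $\zeta t\le\sqrt{2\beta'}$ directly. In both cases,
$$\Psi(0,\Gamma)\le\mathbb E_\nu N\le\big(\sqrt{2\beta'}+2\sqrt{2T}\big)/\zeta.\qquad∎$$

### 4.1 Dirichlet Posteriors

The experiments in [1] use a uniform prior on the reachable states, which leads to a Dirichlet posterior with integer parameters. Let $p^\star\sim\mathrm{Dirichlet}(\alpha)$ with positive integers $\alpha_i$. Write
$$n=\sum_i\alpha_i,\qquad m=\min_i\alpha_i,\qquad \bar p=\alpha/n,\qquad \xi'=p^\star-\bar p.$$
Let $\xi$ be centered Gaussian with covariance $(\operatorname{diag}(\bar p)-\bar p\bar p^\top)/n$.

**Theorem 4.3.** *Suppose that $\varepsilon=\log(Sm/\delta)/\sqrt m$ is smaller than a suitable universal constant. If an unconditional set $K$ is credible for one of $\xi$ and $\xi'$, then $(1+C\varepsilon)K$ is credible for the other.*

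By (4), $\ell(tK,z)\le t\,\ell(K,z)$ for $t\ge1$. The ellipsoids from (6), enlarged by $1+C\varepsilon$, are therefore credible for the exact Dirichlet posterior. Up to the optimization tolerance, their loss is within a factor $(1+C\varepsilon)^2\kappa(\delta)$ of the best credible unconditional set for that posterior.

*Proof.* Write $p^\star_i=G_i/\sum_jG_j$ with independent $G_i\sim\mathrm{Gamma}(\alpha_i)$, and let $e_i=G_i-\alpha_i$. Each $G_i$ is a sum of $\alpha_i$ independent exponential variables. The Komlós–Major–Tusnády quantile inequality [17] couples each $e_i$, independently, with a standard normal $g_i$ so that $D_i=e_i-\sqrt{\alpha_i}\,g_i$ satisfies
$$|D_i|\le C(1+e_i^2/\alpha_i)\qquad\text{whenever }|e_i|\le\alpha_i/C.$$
Bernstein's inequality gives $\mathbb P[|e_i|>t]\le2\exp(-\min\{t^2/\alpha_i,t\}/C)$. It follows that $\mathbb P[|D_i|>t]\le Ce^{-t/C}$: use the coupling bound for $t\le\alpha_i$, and use $|D_i|\le|e_i|+\sqrt{\alpha_i}|g_i|$ for $t>\alpha_i$.

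The $D_i$ are independent and centered. Put $\lambda=\log(Sm/\delta)\le\sqrt m$ and $\alpha_I=\sum_{j\in I}\alpha_j$. Apply Bernstein's inequality to every $I$ that is a singleton, the complement of a singleton, or the whole state space. With probability at least $1-\delta/m$, all these sets satisfy
$$\Big|\sum_{j\in I}D_j\Big|\le C\lambda\sqrt{|I|}\le C\varepsilon\sqrt{\alpha_I},\qquad\Big|\sum_{j\in I}e_j\Big|\le C\sqrt{\lambda\alpha_I}.\tag{11}$$

We have
$$\xi_i'=\frac{(1-\bar p_i)e_i-\bar p_i\sum_{j\ne i}e_j}{n+\sum_je_j}.$$
Replacing $e_j$ by $\sqrt{\alpha_j}g_j$ in the numerator, and the denominator by $n$, gives a copy of $\xi$. Let $\sigma_i^2=\bar p_i(1-\bar p_i)/n$, and note that
$$(1-\bar p_i)\sqrt{\alpha_i}+\bar p_i\sqrt{n-\alpha_i}\le\sqrt2\,n\sigma_i.$$
Under (11), the two numerators differ by at most $C\varepsilon n\sigma_i$, and the first has magnitude at most $C\sqrt\lambda\,n\sigma_i$. The denominators differ by at most $C\sqrt{\lambda n}$. Hence $|\xi_i'-\xi_i|\le C\varepsilon\sigma_i$ for all $i$.

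The set $K$ contains a point with no zero coordinate. Its gauge $\|\cdot\|$ is therefore a finite seminorm, non-decreasing in each $|x_i|$. Let $t(s)$ be the $(1-s)$-quantile of $\|\xi\|$, and let $t'=\operatorname{quant}[\|\xi'\|]$. Jensen's inequality and (3) give $\|\sigma\|\le\sqrt{\pi/2}\,\mathbb E\|\xi\|\le3t(\delta)$. The coupling then yields
$$t(\delta+\delta/m)-C\varepsilon\,t(\delta)\ \le\ t'\ \le\ t(\delta-\delta/m)+C\varepsilon\,t(\delta).$$

By (2), $t(s)\le t(s')\le t(s)\,\zeta(s')/\zeta(s)$ for $s'<s$. Also, $|d\zeta/d\log s|\le\sqrt{\pi/2}$ and $\zeta(3/4)>0.3$. Thus $t(\delta\pm\delta/m)=(1+O(1/m))\,t(\delta)$, and so $t'=(1+O(\varepsilon))\,t(\delta)$. The theorem follows because $K$ is credible exactly when the corresponding quantile is at most $1$. ∎

## 5 Worst-Case Evaluation

In this section, we use three families of Gaussian posteriors to show the limits of Theorem 3.3. Each consists of a single Bellman update with uniform $\bar p$. We use two facts repeatedly: $\ell_\star(z)\le Q(z)$, and $\ell(K,z)\ge z^\top x$ whenever $x\in K$ and $\bar p-x\in\Delta$.

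**Uniform Transitions.** The constant for ellipsoids is already attained, in the limit, by the normal approximation of a symmetric Dirichlet posterior.

**Theorem 5.1.** *If $\delta\to0$ and $\log(1/\delta)/S\to0$, then $\mathrm{Price}_2(S,\delta)\to\sqrt{\pi/2}$.*

*Proof.* The upper bound is Theorem 3.3. For the lower bound, let $\xi_i=\eta(g_i-\frac1S\sum_jg_j)$ with $0<\eta\le1/S$. Each coordinate has variance $\sigma^2=\eta^2(1-1/S)$. Let $z$ have $\lfloor S/2\rfloor$ entries $1$, equally many entries $-1$, and at most one entry $0$.

For a credible weighted $L_2$ ball $K$, the Cauchy–Schwarz inequality and $\mathbb E\xi_i^4=3\sigma^4$ give
$$\psi^2\ge\sum_iw_i^2\,\mathbb E[\xi_i^2\mathbf 1_{\xi\in K}]\ge\sigma^2(1-\sqrt{3\delta})\sum_iw_i^2 .$$
Thus $K$ contains $x=\sigma(1-\sqrt{3\delta})^{1/2}z$, and $\ell_2(z)\ge(1-o(1))S\sigma$. On the other hand, (1) gives
$$Q(z)\le\sqrt{2/\pi}\,S\sigma+\eta\sqrt{2\beta S}=\big(\sqrt{2/\pi}+o(1)\big)S\sigma.\qquad∎$$

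**Independent Errors.** Above the exponent $2$, no choice of weights gives a bounded price. Errors that are independent across pairs of states are a worst case, up to constants.

**Theorem 5.2.** *For $S\ge4$, $\delta\le1/2$ and $2\le q\le\infty$, $\mathrm{Price}_q(S,\delta)$ is within universal constant factors of*
$$\sqrt{\min\{q,\log S\}}+\min\{\beta,S\}^{1/2-1/q}.$$

In particular, if $\delta=\delta_0/(SA)$ and $\beta\le S$, the price of $L_\infty$ is of order $\sqrt{\log(SA/\delta_0)}$.

*Proof. Lower bound.* For $1\le j\le S/4$, let $\xi=\eta(g,-g,0)$ with $g\in\mathbb R^{2j}$, and let $z=(\mathbf 1,-\mathbf 1,0)$. A credible weighted $L_q$ ball pulls back under $y\mapsto\eta(y,-y,0)$ to a weighted $L_q$ ball in $\mathbb R^{2j}$ of Gaussian measure at least $1-\delta$. Order its weights as $\omega_1\ge\dots\ge\omega_{2j}$.

Its radius is at least $\omega_jm_j$, where $m_j=\operatorname{quant}[\|(g_1,\dots,g_j)\|_q]$. It therefore contains the vector whose first $j$ entries are $0$ and whose last $j$ entries are $m_jj^{-1/q}$. For small $\eta$, this gives $\ell_q(z)\ge2\eta j^{1-1/q}m_j$. By (1), $Q(z)\le4\eta(j+\sqrt{\beta j})$. Hence
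$$\mathrm{Price}_q(S,\delta)\ge\frac{m_j\,j^{-1/q}}{2+2\sqrt{\beta/j}}.$$

Since $m_j\ge\zeta\ge\sqrt\beta/C$, the choice $j=\min\{\lceil\beta\rceil,\lfloor S/4\rfloor\}$ gives the second term of the theorem. By (3) and the standard estimate for the expected $q$-norm of a Gaussian vector,
$$m_j\ge \mathbb E\|(g_1,\dots,g_j)\|_q/2.2\ge j^{1/q}\sqrt{\min\{q,\log 2j\}}\,/\,C .$$
When $\beta\le S$, the choice $j=\lfloor S/4\rfloor$ gives the first term. When $\beta>S$, the first term is at most $C$ times the second, as one sees by separating $q\le4$ from $q>4$.

*Upper bound.* We use (5). The case $Q(b)=0$ is trivial, so let $Q(b)=1$. Put $v_i=b_iu_i$, $\Lambda=\operatorname{Lip}(N_b)$ and $W=\sum_i\|v_i\|_2$. By (3), $\Lambda\le1/\zeta$ and $W=\sqrt{\pi/2}\,\mathbb EN_b(g)\le3$.

We have $\Lambda=\max_{\|x\|_\infty\le1}\|\sum_ix_iv_i\|_2$. Averaging over random signs gives $\sum_i\|v_i\|_2^2\le\Lambda^2$, so $W\le\sqrt S\Lambda$.

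The little Grothendieck theorem [9, Section 5] provides a probability vector $c'$ such that $\|\sum_ix_iv_i\|_2^2\le\frac\pi2\Lambda^2\sum_ic_i'x_i^2$ for all $x$. Set
$$c_i=\tfrac13\big(c_i'+\|v_i\|_2/W+1/S\big).$$
For unit vectors $y$, duality gives $M_{c,2}(Uy)\le\sqrt{3\pi/2}\,\Lambda$. Also, $\|v_i\|_2/c_i\le3W$, so $M_{c,\infty}(Uy)\le3W$. By Hölder's inequality, the seminorm $M(y)=M_{c,q}(Uy)$ satisfies
$$\sqrt{\beta}\operatorname{Lip}(M)\le C\zeta\,W^{1-2/q}\Lambda^{2/q}\le C(\zeta W)^{1-2/q}\le C\min\{\beta,S\}^{1/2-1/q}.$$

Each $v_i^\top g/c_i$ is Gaussian with standard deviation at most $9$. Bounding either their $q$-th moments or their maximum gives $\mathbb EM(g)\le C\sqrt{\min\{q,\log S\}}$. Now apply (1) and (5). ∎

**Correlated Errors.** Weighted $L_1$ balls have price $1$, but their loss can be hard to compute. The next result shows that the asymptotic factor of (6) is optimal for polynomial-time algorithms, whichever unconditional shapes they use.

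**Theorem 5.3.** *Fix $1\le\kappa_0<\sqrt{\pi/2}$ and $\delta_1>0$. Given rational $\bar p$, $U$, $z$, $\delta\le\delta_1$ and $\varepsilon>0$ in binary, it is NP-hard to compute a number in $[\ell_\star(z),\ \kappa_0\ell_\star(z)+\varepsilon]$.*

*Proof.* For a nonzero integer matrix $B\in\mathbb Z^{m\times k}$, let $\Lambda=\max_{\|y\|_2=1}\|By\|_1\ge1$. Approximating $\Lambda$ within any constant factor below $\sqrt{\pi/2}$ is NP-hard [11, Theorem 1.3].

Let $S=2m$, $\xi=\eta(Bg,-Bg)$, $z=(\mathbf 1,-\mathbf 1)$ and $\delta=2^{-nk}$, where $n$ is a large constant. Put $\rho=\sqrt k+\sqrt{2\log(2/\delta)}$, so that $\mathbb P[\|g\|_2>\rho]\le\delta/2$. Choose a rational $\eta>0$ of polynomial bit length with $\eta\rho\sum_{i,j}|B_{ij}|\le1/S$. Then $\ell_\star(z)\le Q(z)\le2\eta\Lambda\rho$.

Let $K$ be any credible unconditional set. There is a unit vector $u$ with $\|By\|_1\ge\Lambda|u^\top y|$ for all $y$. The event $|u^\top g|\ge\zeta(2\delta)$ has probability $2\delta$, which exceeds $\delta+\delta/2$. Some $y$ therefore satisfies all of
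$$\eta(By,-By)\in K,\qquad\|y\|_2\le\rho,\qquad\|By\|_1\ge\Lambda\,\zeta(2\delta).$$
Changing signs gives $x=\eta(|By|,-|By|)\in K$, and $\bar p-x\in\Delta$ by the choice of $\eta$. Thus
$$2\eta\Lambda\,\zeta(2\delta)\le\ell_\star(z)\le2\eta\Lambda\rho .$$
As $n\to\infty$, the ratio $\rho/\zeta(2\delta)$ tends to $1$ uniformly in $k$. With $\varepsilon=\eta/n$ and $n$ large enough, the required number approximates $\Lambda$, after rescaling, within a constant factor below $\sqrt{\pi/2}$. ∎

The reduction uses an exponentially small $\delta$. It does not rule out better algorithms whose running time is polynomial in $1/\delta$, such as methods based on posterior sampling.

## 6 Conclusion

For Gaussian posteriors, optimally weighted $L_q$ balls stay within a constant factor of the best unconditional credible set exactly when $q\le2$. At $q=2$, a convex program finds the weights and the radius together. Its asymptotic factor $\sqrt{\pi/2}$ cannot be improved by ellipsoids, nor by any polynomial-time algorithm with $\delta$ given in binary unless P = NP. We have not determined the exact price of $L_2$ at a fixed $\delta$ or the sharp constants for $1<q<2$, and we have not treated frequentist confidence sets.
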